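# Approximating Non-Monotone Adaptive Submodular Maximization under a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning systems choose costly actions one at a time and observe each outcome before the next choice. We study this problem when the objective is non-negative and adaptive submodular but not monotone, and spending must never exceed a fixed budget. The best known approximation ratio is $1/10$, or $1/9$ if the objective is also submodular in every realization. We propose a policy, $\mathsf{Reserve}$, that offers an item only if the remaining budget also covers every item of substantially higher value per unit cost. It achieves the ratio $\ln\big(\tfrac{1+\sqrt5}{2}\big)/\sqrt5>0.215$. We show that no polynomial-time policy beats $1/(e+1)<0.269$ unless $\mathrm{NP}=\mathrm{RP}$. When no single item is worth a noticeable share of the optimum, we determine the best achievable ratio exactly: it is $1/e$, where the previous guarantee was about $0.134$. $\mathsf{Reserve}$ also extends to matroid constraints, where it raises the best known ratio from $0.172$ to $0.297$.

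## 1. Introduction

In active learning, experimental design and marketing, the value of an action depends on what earlier actions have revealed. Adaptive submodularity (Golovin and Krause 2011a) describes the problems in which further observations can only lower this value. It is a standard route to performance guarantees for such problems, whose optimal policies are usually out of reach.

Consider a seller who gives free samples to members of a social network and observes the influence of each recipient, an application studied by Amanatidis et al. (2020). It has three features that recur elsewhere.

1. Actions have different costs, and the budget must be respected on every sample path.
2. An action can reduce the objective. A person who receives a free sample will not buy the product.
3. Actions are irrevocable, and their outcomes are seen only afterwards. The seller cannot run several campaigns and keep the best.

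If costs are equal, a $1/e$ fraction of the optimum is achievable (Gotovos et al. 2015, Tang 2021a). If outcomes are known in advance, more than $0.4$ is achievable (Buchbinder and Feldman 2024). With all three features, the known guarantee falls to about $0.1$. We therefore ask: *how much of this loss is unavoidable?*

### 1.1 What Can Random Sampling Offer?

Existing policies scan the items in decreasing order of marginal value per unit cost and toss one coin for each. The coins limit the damage that harmful items can do, but a valuable item that loses its toss is gone for good.

Random greedy instead gives every promising item repeated small chances, which is how it reaches $1/e$ with equal costs. With unequal costs, its spending is random. A few expensive items of little value can exhaust the budget while cheap, valuable items are still waiting. A good policy needs to keep the repeated chances and protect the items that are waiting.

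### 1.2 This Paper

Our first contribution is such a policy, $\mathsf{Reserve}$ (Section 3). It needs only marginal values, and it nearly doubles the best known ratio for a knapsack constraint. The same rule improves the ratio for a matroid constraint.

Our second contribution is an optimal guarantee for *large instances*, in which every item is worth a vanishing share of the optimum (Section 4.2).

Our third contribution is a hardness theorem (Section 5). It shows that unequal costs make the problem strictly harder than equal costs, and that our guarantee for large instances is best possible.

| Setting | Previous ratio | Previous ratio, with pointwise submodularity | This paper | Hardness |
|---|---|---|---|---|
| Knapsack | $0.1$ | $0.111$ | $0.215$ | $1/(e+1)\approx0.269$ |
| Knapsack, large instances | $0.1$ | $0.134$ | $1/e$ | $1/e$ |
| Matroid | $0.167$ | $0.172$ | $0.297$ | $1/e$ |

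The second row is tight. In the other two rows we narrow the gap but do not close it.

## 2. Literature Review

We group earlier work by whether outcomes are known in advance, and then discuss the tools behind our hardness result.

### 2.1 Known Outcomes

Measured continuous greedy (Feldman et al. 2011) and random greedy (Buchbinder et al. 2014) achieve $1/e$ for non-monotone submodular maximization. Our analysis starts from their differential inequality. Buchbinder and Feldman (2024) reach $0.401$. Continuous methods compute a fractional solution and round it afterwards, which is not possible when information comes only from irrevocable choices.

We borrow two further ideas. One is to track the part of an optimal solution that can still be added, as in the analysis of residual random greedy (Buchbinder et al. 2014). The other is to hedge with the best single item (Khuller et al. 1999).

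### 2.2 Unknown Outcomes

Golovin and Krause (2011a, 2011b) analyze greedy policies for monotone objectives. We use their technique of running two policies on the same realization.

For non-monotone objectives under a cardinality constraint, Gotovos et al. (2015) obtain $1/e$ assuming *pointwise submodularity*, meaning submodularity in every realization. Tang (2021a) removes this assumption. Our Lemma A1 is a continuous-time form of his argument.

The closest works are Amanatidis et al. (2020) and Tang (2021b). The former obtain $1/9$ for a knapsack constraint, and a ratio tending to $1/(4+2\sqrt3)$ on large instances, both with pointwise submodularity. The latter obtains $1/10$ without it, and $1/6$ for a matroid. The $k$-system guarantee of Han et al. (2021) gives $1/(3+2\sqrt2)$ for a matroid. To our knowledge, these are the best earlier ratios.

### 2.3 Hardness

Golovin and Krause (2011a) prove hardness without adaptive submodularity by splitting useful information into fragments. We also split information, using additive secret sharing (Benaloh and Leichter 1988). The difficulty in our setting is that recovering the secret must help the optimal policy without raising any marginal value.

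## 3. Model and Policy

We give the model in Section 3.1, the policy in Section 3.2, and the reasons for its design in Section 3.3. All proofs are in the appendices.

### 3.1 Model

There is a set $E$ of $n$ items. A random *realization* $\Phi$, drawn from a known distribution with finite support, assigns a state to each item. Selecting an item reveals its state. A *partial realization* $\psi$ records the states of a set of items $\mathrm{dom}(\psi)$, and we consider only those with positive probability.

The objective is a function $f(S,\phi)\ge0$. For $i\notin\mathrm{dom}(\psi)$, the marginal value of $i$ is
$$\Delta(i\mid\psi)=\mathbb E\big[f(\mathrm{dom}(\psi)+i,\Phi)-f(\mathrm{dom}(\psi),\Phi)\;\big|\;\Phi\text{ agrees with }\psi\big].$$
We assume that $f$ is *adaptive submodular*:
$$\Delta(i\mid\psi')\le\Delta(i\mid\psi)\qquad\text{whenever }\psi\subseteq\psi'\text{ and }i\notin\mathrm{dom}(\psi').$$
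Marginal values may be negative. We do not assume pointwise submodularity or independent states. Policies can query $\Delta$.

Item $i$ has a cost $c_i\in(0,1]$, and $c(S)=\sum_{i\in S}c_i$. A policy is feasible if its selections always cost at most $1$. We write $\mathsf{OPT}$ for the largest expected objective of a feasible policy, and a policy's name also stands for its expected objective. Let
$$v=\max_{i\in E}\Delta(i\mid\emptyset)^+,\qquad\text{where }x^+=\max\{x,0\}.$$

### 3.2 The Reserve Policy

**Offer policies.** Every item has an independent Poisson clock of rate $1$. An *offer policy* with horizon $s$ maintains a set $T$ of offered items, which depends only on the time and the current observations. If the clock of an offered item rings at a time $t\le s$, that item is selected. The clocks are internal randomness, and there are $ns$ rings in expectation.

Suppose the policy has selected $A$ and observed $\psi$. We use the following quantities.

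- The *remaining budget* is $\beta=1-c(A)$.
- The *weight* of $i\notin A$ is $w_i=\Delta(i\mid\psi)^+$. Items in $A$ have weight $0$, and $w(S)=\sum_{i\in S}w_i$.
- The *live* items are $L=\{i:w_i>0\}$. Only live items may be offered.
- The *density* of item $i$ is $\rho_i=w_i/c_i$.

**Policy.** Let $\kappa=(\sqrt5-1)/2$, so that $1-\kappa=\kappa^2$ and $1/\kappa-\kappa=1$. For $i\in L$, define
$$D(i)=\{i'\in L:\rho_{i'}>\rho_i/\kappa\}.$$
$\mathsf{Reserve}_0$ is the offer policy with horizon $s=\ln(1/\kappa)$ and offered set
$$T=\{i\in L:\;c_i+c(D(i))\le\beta\}.\tag{1}$$
With probability $1/(1+\kappa^2)$, $\mathsf{Reserve}$ runs $\mathsf{Reserve}_0$. Otherwise it selects one item attaining $v$, or nothing if $v=0$. Both branches are feasible.

### 3.3 Design Choices

**(a) A common rate.** All offered items are selected at the same rate, whatever their costs. This bounds the damage from harmful items, regardless of how many items are offered.

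**(b) Full reservation with a margin.** Rule (1) sets aside the entire cost of $D(i)$, although only some of those items will be selected. The analysis therefore needs no concentration of spending.

The margin $1/\kappa$ balances two requirements. A selected item must be valuable enough to pay for the items it crowds out. An item that is not offered must be outweighed by offered ones, even after they have made those payments. The golden ratio is the point at which both hold.

## 4. Theoretical Guarantees

### 4.1 Performance Guarantee

**Theorem 1 (Main Result).** *On every instance,*
$$\mathsf{Reserve}_0\ge\kappa\ln(1/\kappa)\,\mathsf{OPT}-\kappa^2v,\qquad\text{and hence}\qquad\mathsf{Reserve}\ge\frac{\ln(1/\kappa)}{\sqrt5}\,\mathsf{OPT}\ge0.215\,\mathsf{OPT}.$$

The proof runs an optimal policy on the same realization and tracks the weight of its items that no longer fit in our remaining budget. This *blocked weight* is a liability for the rest of the horizon. We show that, in every state, the offered items pay both for the optimal items that still fit and for the liability they create. The only shortfall is the weight of one item.

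### 4.2 Large Instances

Call an instance *$\delta$-large* if $v\le\delta\,\mathsf{OPT}$. When $\delta$ is small, we can afford to skip several items and use a longer horizon.

Fix $s\in(0,1)$. Sort the live items by decreasing density, and let $M$ be the longest prefix with cost at most $1$. At time $t$, let $\sigma=\beta-(s-t)$. The policy $\mathsf{Pace}(s)$ is the offer policy with horizon $s$ and
$$T=\{i\in M:\;c_i<\sigma^2/\beta\}.$$

**Theorem 2.** *$\mathsf{Pace}(s)$ is feasible, and $\mathsf{Pace}(s)\ge se^{-s}\,\mathsf{OPT}-v/(1-s)$. In particular, for $\delta\in(0,1)$ and every $\delta$-large instance,*
$$\mathsf{Pace}(1-\delta^{1/3})\ge\big(1/e-2\delta^{2/3}\big)\,\mathsf{OPT}.$$

### 4.3 Matroid Constraints

Suppose instead that the selected set must be independent in a matroid. Define $D(i)=\{i'\in L:w_{i'}>w_i/\kappa\}$, and replace (1) by
$$T=\{i\in L:\;i\notin\mathrm{span}(A\cup D(i))\}.\tag{2}$$

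**Theorem 3.** *The offer policy with rule (2) and horizon $\ln(1/\kappa)$ is feasible and earns at least $\kappa\ln(1/\kappa)\,\mathsf{OPT}\ge0.297\,\mathsf{OPT}$.*

## 5. Limits of Efficient Policies

**Theorem 4.** *Fix $\varepsilon,\delta>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time policy guarantees*

*(a) $\big(\tfrac1{e+1}+\varepsilon\big)\mathsf{OPT}$ on all knapsack instances, or*

*(b) $\big(\tfrac1e+\varepsilon\big)\mathsf{OPT}$ on all $\delta$-large knapsack instances, or on all partition matroid instances.*

*This holds for explicitly described instances in which $f$ and $\Delta$ can be computed, and $\Phi$ can be sampled, in polynomial time.*

The hard instance has one expensive item and a pool of cheap items. The pool is valuable only in a rare scenario. A small set cover reveals the scenario and, in the rare one, a safe route through the pool. Without a cover, a policy must choose between the expensive item and the pool before it learns the scenario, and it can collect only a $1/e$ fraction of the pool's value.

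## 6. Conclusions, Limitations, and Future Directions

A hard budget with unequal costs does lower the achievable ratio for non-monotone adaptive submodular maximization, but by much less than earlier guarantees suggested. The loss comes entirely from items that are individually valuable. Without them, the threshold is $1/e$.

Two limitations remain. First, we locate the general knapsack threshold only between $0.215$ and $0.269$, and the matroid threshold only between $0.297$ and $1/e$. Second, our hard instances are not designed to be pointwise submodular. Theorems 1–3 apply to that subclass, but better ratios may be possible there.

---

# Appendices

## A1. Proofs of Theorems 1–3

We prove Theorem 1 in three steps. Step 1 gives a bound for every offer policy. Step 2 proves an inequality for the blocked weight in a single state. Step 3 integrates that inequality over time. Theorems 2 and 3 reuse these steps.

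**Terms and notation.** Fix a deterministic optimal policy, and run it on the same realization $\Phi$ as the offer policy. Let $O$ be the set it selects and $\Psi^*$ its final observations. Let $A_t,\Psi_t,T_t,w_t$ be the selected set, observations, offered set and weights of the offer policy at time $t$. Define
$$g(t)=\mathbb E f(A_t,\Phi),\qquad h(t)=\mathbb E f(A_t\cup O,\Phi),\qquad a(t)=e^{t-s}.$$

Given $\Phi$, the process $A_t$ is a finite-state jump process with bounded rates. For any function $V$, the map $t\mapsto\mathbb E V(A_t,\Phi)$ is therefore absolutely continuous, and almost everywhere
$$\frac{d}{dt}\mathbb E V(A_t,\Phi)=\mathbb E\sum_{i\in T_t}\big[V(A_t+i,\Phi)-V(A_t,\Phi)\big].\tag{A1}$$

The probability that $A_t=A$, given $\Phi$, depends only on the states of the items in $A$. Likewise, whether the optimal policy reaches a given history depends only on the states in that history. Hence, conditional on $\Psi_t=\psi$ and on the optimal policy reaching $\psi'$, the law of $\Phi$ is the prior conditioned on $\psi\cup\psi'$. We use this fact whenever we write an expected increment as a marginal value.

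### A1.1 Step 1: A Bound for Offer Policies

**Lemma A1.** *Every offer policy with horizon $s$ satisfies*
$$g(s)\ge se^{-s}\,\mathsf{OPT}-\int_0^s a(t)\,\mathbb E\big[w_t(O)-w_t(T_t)\big]\,dt.$$

**Proof.** Offered items are live, so (A1) gives $g'(t)=\mathbb E\,w_t(T_t)$.

Next, take any $\psi$ and any set $S$ disjoint from $\mathrm{dom}(\psi)$. Add the items of $S$ one at a time. Adaptive submodularity and non-negativity give
$$\sum_{i\in S}\Delta(i\mid\psi)\ge\mathbb E\big[f(\mathrm{dom}(\psi)\cup S,\Phi)-f(\mathrm{dom}(\psi),\Phi)\mid\psi\big]\ge-\mathbb E\big[f(\mathrm{dom}(\psi),\Phi)\mid\psi\big].$$
Combining this with (A1),
$$h'(t)=\mathbb E\sum_{i\in T_t\setminus O}\Delta(i\mid\Psi_t\cup\Psi^*)\ge-h(t).$$
Since $h(0)=\mathsf{OPT}$, we obtain $h(t)\ge e^{-t}\,\mathsf{OPT}$.

Finally, add the items of $O$ to $A_t$ in the order that the optimal policy selects them. If it selects $i\notin A_t$ at history $\psi'$, the conditional expected increment is $\Delta(i\mid\Psi_t\cup\psi')\le\Delta(i\mid\Psi_t)^+$. Summing gives $h(t)-g(t)\le\mathbb E\,w_t(O)$.

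These three facts imply
$$(ag)'=a\,(g+g')\ge e^{-s}\,\mathsf{OPT}-a\,\mathbb E\big[w_t(O)-w_t(T_t)\big].$$
Integrate over $[0,s]$, using $a(s)=1$ and $g(0)\ge0$. ∎

### A1.2 Step 2: The Blocked Weight

Fix a realization, and hence the set $O$. For a feasible set $A$, with its weights $w$ and remaining budget $\beta$, define the blocked weight
$$Z(A)=\min\Big\{\sum_{i\in O\setminus A}w_i(1-x_i)\;:\;x\in[0,1]^{O\setminus A},\ \sum_i c_ix_i\le\beta\Big\}.$$
Since $O$ is feasible, $Z(\emptyset)=0$.

**Lemma A2.** *Under rule (1), for every realization and every feasible $A$,*
$$w(T)-\kappa\sum_{i\in T}\big(Z(A+i)-Z(A)\big)^+\ \ge\ w(O)-Z(A)-v.\tag{A2}$$

**Proof.** Take a minimizer $x$ with $x_i=0$ whenever $w_i=0$, and extend it by zero outside $O\setminus A$. Then $\sum_{i\in L}x_iw_i=w(O)-Z(A)$. We call $c_ix_i$ the *mass* on item $i$.

Fix $i\in T$ and let $r_i=(1-x_i)c_i$. To make $x$ feasible for $A+i$, delete coordinate $i$. Then remove mass in increasing order of density until at most $\beta-c_i$ remains. This removes at most $r_i$ units of mass from the other items.

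Let $\lambda_i\ge0$ be the weight so removed, where each unit of mass counts at its density. Weights can only fall when $i$ is observed, so
$$Z(A+i)\le Z(A)+\lambda_i.$$
By (1), $c(D(i))\le\beta-c_i$, so no mass is removed from $D(i)$. All removed mass therefore has density at most $\rho_i/\kappa$. Thus $\kappa\lambda_i\le\rho_ir_i$, which means
$$w_i-\kappa\lambda_i\ge x_iw_i.\tag{A3}$$
If $T=L$, summing (A3) proves the lemma.

Otherwise, let $d$ be a densest item of $L\setminus T$, and let $u$ be the total mass on $L\setminus T$. The choice of $d$ implies $D(d)\subseteq T$.

Consider $i\in D(d)$, and let $q_i=\min\{r_i,u\}$. The first $u$ units of mass in the removal order have density at most $\rho_d$. Hence
$$\kappa\lambda_i\le\kappa\rho_dq_i+\rho_i(r_i-q_i).$$
Since $\rho_i-\kappa\rho_d\ge(1/\kappa-\kappa)\rho_d=\rho_d$, inequality (A3) improves to
$$w_i-\kappa\lambda_i\ge x_iw_i+\rho_dq_i\qquad\text{for }i\in D(d).\tag{A4}$$

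Item $d$ is not offered, so $c(D(d))>\beta-c_d$. The mass on $D(d)$ is at most $\beta-u$. Therefore $\sum_{i\in D(d)}r_i\ge u-c_d$, and
$$\sum_{i\in D(d)}q_i\ge\min\Big\{u,\sum_{i\in D(d)}r_i\Big\}\ge u-c_d.$$
Summing (A4) over $D(d)$ and (A3) over the rest of $T$ gives
$$\sum_{i\in T}(w_i-\kappa\lambda_i)\ge\sum_{i\in T}x_iw_i+\rho_du-w_d\ge\sum_{i\in L}x_iw_i-v.$$
The last step uses $\rho_du\ge\sum_{i\in L\setminus T}x_iw_i$ and $w_d\le v$. ∎

### A1.3 Step 3: Proof of Theorem 1

With $s=\ln(1/\kappa)$, we have $a(t)\in[\kappa,1]$. Hence $0\le1-a\le\kappa^2\le\kappa a$. By (A1) and (A2),
$$\begin{aligned}\frac{d}{dt}\Big[(1-a)\,\mathbb E Z(A_t)\Big]&\le-a\,\mathbb E Z(A_t)+\kappa a\,\mathbb E\sum_{i\in T_t}\big(Z(A_t+i)-Z(A_t)\big)^+\\&\le a\,\big(\mathbb E[w_t(T_t)-w_t(O)]+v\big).\end{aligned}$$
The function being differentiated vanishes at $t=0$ and at $t=s$. Also $\int_0^sa=1-\kappa=\kappa^2$. Therefore
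$$\int_0^sa\,\mathbb E[w_t(O)-w_t(T_t)]\,dt\le\kappa^2v.$$
Lemma A1 now gives $\mathsf{Reserve}_0\ge\kappa s\,\mathsf{OPT}-\kappa^2v$.

The other branch of $\mathsf{Reserve}$ earns at least $v$. Hence
$$\mathsf{Reserve}\ge\frac{(\kappa s\,\mathsf{OPT}-\kappa^2v)+\kappa^2v}{1+\kappa^2}=\frac{s}{\kappa+1/\kappa}\,\mathsf{OPT}=\frac{s}{\sqrt5}\,\mathsf{OPT}.\qquad∎$$

### A1.4 Proof of Theorem 2

Write $\tau=s-t$, so that $\beta=\sigma+\tau$. Initially $\sigma=1-s>0$, and $\sigma$ grows between selections. A selected item has $c_i<\sigma^2/\beta\le\sigma$. Thus $\beta\ge\sigma>0$ throughout, and the policy is feasible.

Consider the potential $P=\tau/\sigma$. It starts at $s/(1-s)$ and ends at $0$. Between selections it decreases at rate $\beta/\sigma^2$.

If $i\in T$ and $\tau>0$, then $\sigma-c_i>\sigma\tau/\beta$. Selecting $i$ therefore raises $P$ by
$$J_i=\frac{\tau c_i}{\sigma(\sigma-c_i)}\le\frac{c_i\beta}{\sigma^2}<1.$$
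If $i\in M\setminus T$, then $1\le c_i\beta/\sigma^2$. Since $c(M)\le1$,
$$|M\setminus T|+\sum_{i\in T}J_i\le\beta/\sigma^2.\tag{A5}$$

On every path, $\int_0^s\beta/\sigma^2\,dt$ equals $s/(1-s)$ plus the sum of the jumps of $P$. That sum has the finite expectation $\mathbb E\int_0^s\sum_{i\in T}J_i\,dt$. Integrating (A5) thus gives
$$\mathbb E\int_0^s|M\setminus T|\,dt\le\frac{s}{1-s}.$$

An optimal fractional knapsack of capacity $1$ consists of $M$ and part of at most one more item. Hence $w(O)\le w(M)+v$, and so $w(O)-w(T)\le v\,(1+|M\setminus T|)$. Since $a\le1$, the integral in Lemma A1 is at most
$$v\Big(s+\frac{s}{1-s}\Big)\le\frac{v}{1-s}.$$
This proves the first bound.

For the second, let $\eta=\delta^{1/3}$ and $s=1-\eta$. Then $se^{-s}=(1-\eta)e^{\eta}/e\ge(1-\eta^2)/e$, and $v/\eta\le\eta^2\,\mathsf{OPT}$. ∎

### A1.5 Proof of Theorem 3

An offered item lies outside $\mathrm{span}(A)$, so the policy is feasible. Redefine
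$$Z(A)=\min\{w(O\setminus X):X\subseteq O\setminus A,\ A\cup X\text{ is independent}\}.$$
Again $Z(\emptyset)=0$. We prove (A2) with $v$ replaced by $0$. The argument of Step 3 then gives the theorem.

Work in the matroid with $A$ contracted. Take a minimizer $X\subseteq L$, so that $w(X)=w(O)-Z(A)$. For a set $S$ and $\theta\ge0$, write $S_\theta=\{i\in S:w_i>\theta\}$.

**The cost of one selection.** If $i\in T\cap X$, the set $X-i$ shows that $Z(A+i)\le Z(A)$. For $i\in T\setminus X$, let
$$\lambda_i=\min\{\theta\ge0:i\notin\mathrm{span}(X_\theta)\}.$$
Rule (2) gives $\lambda_i\le w_i/\kappa$. Either $X+i$ is independent, or its unique circuit contains an item of $X$ with weight at most $\lambda_i$, which we can drop. In both cases $Z(A+i)\le Z(A)+\lambda_i$.

**Comparison with a greedy basis.** Let $B$ be a basis of $L$ chosen greedily by weight. Then $B_\theta$ spans $L_\theta$ for every $\theta$. No item of $B$ is spanned by strictly heavier items, so $B\subseteq T$. Let
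$$Y=w(X\setminus T),\qquad Y'=w((X\cap T)\setminus B).$$

For each $\theta$, at most $|X_\theta\setminus B|$ items of $B\setminus X$ lie in $\mathrm{span}(X_\theta)$, because together with $X_\theta\cap B$ they are independent. Integrating over $\theta$,
$$\sum_{i\in B\setminus X}\lambda_i\le w(X\setminus B)=Y+Y'.$$

Now let $\tilde w_i=w_i$ on $X\cap T$ and $\tilde w_i=w_i/\kappa$ on $X\setminus T$. Every $i\in X$ with $\tilde w_i>\theta$ lies in $\mathrm{span}(L_\theta)$. For $i\notin T$, this holds because $i\in\mathrm{span}(D(i))$ and $D(i)\subseteq L_\theta$. There are thus at most $|B_\theta|$ such items. Integrating gives $\tilde w(X)\le w(B)$, that is,
$$w(B\setminus X)\ge Y'+Y/\kappa.$$

Every item of $T\setminus X$ satisfies $w_i-\kappa\lambda_i\ge0$. The left side of (A2) is therefore at least
$$w(X\cap T)+\sum_{i\in B\setminus X}(w_i-\kappa\lambda_i)\ge w(X\cap T)+(1-\kappa)Y'+(1/\kappa-\kappa)Y\ge w(X).\qquad∎$$

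## A2. Proof of Theorem 4

We use the following result of Bellare et al. (1993). For every constant $C$, given a set system on $m$ elements and an integer $K$, it is NP-hard to distinguish between two cases:

- **Yes:** some $K$ sets cover all elements.
- **No:** no $CK$ sets cover all elements.

Step 1 constructs the instance, and Step 2 verifies adaptive submodularity. Step 3 compares policies with and without a cover. Step 4 completes the reduction. The notation in this appendix is local to it.

### A2.1 Step 1: The Instance

Let $k$ be a large constant that is a perfect square. Set
$$C=k^2,\qquad N=k^2m,\qquad p=1/\sqrt k,\qquad z_j=\sum_{r=j+1}^k\frac1r\ \ (0\le j\le k),\qquad H=z_0.$$
Throughout, $o(1)$ denotes a term that tends to $0$ as $k\to\infty$, uniformly over set systems.

**Items.** There are three kinds:

- one *set item* for each set, with cost $1/(k^2K)$;
- $N$ *pool items*, each with cost $1/(2N)$;
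- one item $b$, with cost $1-1/k^2$.

**Hidden variables.** The *scenario* $\Theta$ equals $1$ with probability $p$ and $0$ otherwise. Independently, a uniformly random set of $k$ pool items are *alarms*. The other pool items are placed in a uniformly random order $\pi_1,\dots,\pi_{N-k}$. Each position $\ell$ is independently *marked* with probability $1/(H+1)$, and $\xi_\ell$ is the indicator of this event.

**States.** Each pool item $i$ has independent uniform pads $\eta_{i,1},\dots,\eta_{i,N-k}\in\mathbb Z_{2N}$. Its state shows these pads and whether it is an alarm. The state of an alarm also shows $\Theta$.

Encode each pair $(\pi_\ell,\xi_\ell)$ as an element of $\mathbb Z_{2N}$, and let
$$y_\ell=(\pi_\ell,\xi_\ell)+\sum_{r<\ell:\ \xi_r=0}\eta_{\pi_r,\ell}.$$
The *key* is the vector $(1,y_1,\dots,y_{N-k})$ if $\Theta=1$, and the zero vector otherwise. Each of the $m$ elements receives a share, and the shares are uniform subject to summing to the key. A set item's state shows the shares of its elements. The state of $b$ is constant.

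**Objective.** Fix a selected set $S$. Let $U$ be the number of unselected pool items, and let $j$ be the number of unselected alarms. Let $\mathrm{cov}(S)$ be the number of covered elements, and call $S$ *complete* if $\mathrm{cov}(S)=m$.

The *pointer* is the first item in the order $\pi$ that is unmarked and unselected, if there is one. Let $R$ be the set of unselected marked items that precede it. If there is no pointer, let $R$ contain all unselected marked items. Define
$$\Gamma_0=\frac{N+1-(U+1)\,\mathbf 1\{j=k\}}{k+1},$$
$$\Gamma_1=\begin{cases}1+(U+1)z_j&\text{if $S$ is not complete,}\\[2pt]Uz_j+(1-z_j/H)\big(H|R|+\mathbf 1\{\text{no pointer}\}\big)&\text{if $S$ is complete,}\end{cases}$$
and
$$f=\frac{pN}{e}\,\mathbf 1\{b\in S\}+(H+1)\,\mathrm{cov}(S)+\Gamma_\Theta.$$
Every term is non-negative, and $f\le5HN$ for large $k$.

### A2.2 Step 2: Adaptive Submodularity

We first describe what the observations reveal.

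If $S$ is not complete, the observed shares are independent of all the hidden variables and pads. The only information about the hidden variables is then which selected items are alarms, together with $\Theta$ if $j<k$.

If $S$ is complete, the key is also known. When $\Theta=0$, it reveals only $\Theta$. When $\Theta=1$, the pairs $(\pi_\ell,\xi_\ell)$ can be decoded in order, up to and including the pointer, or to the end if there is none. Each later $y_\ell$ contains its own unobserved pad of the pointer, and so reveals nothing.

Call an unselected pool item *hidden* if it has not been decoded. In every case, the $j$ remaining alarms form a uniform subset of the hidden items, and the undecoded marks keep their prior law.

We also need one identity. Suppose that $d\ge0$ independent marks begin with a run of exactly $X$ ones. Then $\mathbb E X=(1-(H+1)^{-d})/H$, so
$$\mathbb E\big[HX+\mathbf 1\{X=d\}\big]=1.\tag{A6}$$

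**Lemma A3.** *The function $f$ is adaptive submodular, and $\Delta$ is computable in polynomial time.*

**Proof.** The marginal value of $b$ is constant.

*Pool items when $\Theta=0$.* If $j=k$, the marginal value is
$$\frac kU\cdot\frac{U+1}{k+1}+\frac{U-k}{U}\cdot\frac1{k+1}=1.$$
If $j<k$, it is $0$.

*Pool items when $\Theta=1$.* Let $\mu_j=1-z_j$ for $j\ge1$, and let $\mu_0=-H$. We claim that the marginal values are as follows.

| Row | Status of the item | Marginal value |
|---|---|---|
| 1 | Hidden, and either $S$ is not complete or a pointer exists | $\mu_j$ |
| 2 | $S$ is complete, and the item is the pointer | $1-(1+1/H)z_j$ |
| 3 | $S$ is complete, and the item is in $R$ | $-H$ |
| 4 | Hidden, $S$ is complete, and there is no pointer | $\mu_j-(1+1/H)/j$ |

For row 1, let $u$ be the number of hidden items. Then $\Gamma_1$ equals $(u+1)z_j$ plus a term, $1$ or $H|R|$, that the selection leaves unchanged. A non-alarm changes $\Gamma_1$ by $-z_j$. An alarm changes it by $-z_j+u/j$, and has probability $j/u$. The expected change is $\mu_j$.

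For row 2, $U$ falls by one. The remaining hidden non-alarms are decoded in order until an unmarked one appears. By (A6), the expected change is $-z_j+(1-z_j/H)$.

For row 3, both $U$ and $|R|$ fall by one. The change is $-z_j-(H-z_j)=-H$.

For row 4, every hidden item is an alarm, and $\Gamma_1=H|R|+1+(j-1/H)z_j$. Replacing $j$ by $j-1$ gives the stated value.

As $S$ grows, $j$ cannot increase, and no entry of the table increases when $j$ falls. An item can move from row 1 to another row, where it stays until it is selected. The entries in rows 2–4 are at most $\mu_j$. For row 2 with $j=0$, both equal $-H$. Hence marginal values never increase when $\Theta=1$.

*Pool items when $\Theta$ is unknown.* Here $j=k$ and $S$ is not complete. The marginal value is $1$ in both scenarios, and no later value exceeds $1$.

*Set items.* Suppose a set item covers $\nu$ new elements. If it does not complete the cover, its marginal value is $(H+1)\nu$.

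If it does complete the cover, $\Gamma_0$ is unchanged. By (A6), the expected change in $\Gamma_1$ is
$$(Uz_j+1-z_j/H)-(1+(U+1)z_j)=-(1+1/H)z_j.$$
The marginal value is therefore $(H+1)\nu-\Theta(1+1/H)z_j$. This expression is determined by the observations, because $z_j=0$ whenever $\Theta$ is unknown. It is non-negative, because $\nu\ge1$ and $z_j\le H$.

As $S$ grows, $\nu$ cannot rise and $z_j$ cannot fall. An item that would complete the cover keeps that property until $S$ is complete, after which its marginal value is $0$. So marginal values never increase.

All of these formulas can be evaluated in polynomial time from the observations. ∎

### A2.3 Step 3: The Value of a Cover

**Lemma A4.** *In the Yes case, $\mathsf{OPT}\ge pN(1+1/e-o(1))$.*

**Proof.** Select a cover at cost at most $1/k^2$, and learn $\Theta$. If $\Theta=0$, select $b$. If $\Theta=1$, repeatedly select the pointer until there is none. Both branches are feasible.

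The second branch selects no alarm, so it ends with $z_j=0$ and with every marked item in $R$. The expected objective is at least
$$(1-p)\frac{pN}{e}+p\,\frac{H(N-k)}{H+1}=pN(1+1/e-o(1)).\qquad∎$$

Call a feasible policy *blind* if it never completes a cover.

**Lemma A5.** *Every blind policy earns at most $pN(1/e+o(1))$.*

**Proof.** We first bound what a blind policy can gain from the pool when $\Theta=1$. Each pool selection raises $\Gamma_1$ by at most $\gamma_j=(1-z_j)^+$ in expectation.

Start from any state $(U,j)$. If the policy went on to exhaust the pool, the alarms would occupy uniformly random positions in its order. For each $1\le j'\le j$, the expected number of selections made while exactly $j'$ alarms remain is thus at most $(U+1)/(j+1)$. Since $\gamma_j$ is non-decreasing in $j$, the expected future gain is at most
$$\frac{U+1}{j+1}\sum_{j'=0}^{j}\gamma_{j'}\le\frac{N+1}{k+1}\sum_{j'=0}^{k}\gamma_{j'}=:Q.$$
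We have $z_j\ge\ln\frac{k+1}{j+1}$ and $\int_0^1(1+\ln x)^+dx=1/e$. Comparing the sum with this integral,
$$Q\le(N+1)\Big(\frac1e+\frac1{k+1}\Big)=N(1/e+o(1)).\tag{A7}$$

Let $F$ be the event that the policy selects more than $2m$ pool items. On $F$ it cannot afford $b$.

The observations of a blind policy have the same law in both scenarios until its first alarm. An alarm appears among its first $2m$ pool selections with probability at most $2mk/N=2/k$. Hence
$$\Pr(F)\ge\Pr(F\mid\Theta=1)-2/k.$$

The function $\Gamma_1$ starts at $1$, and the first $2m$ pool selections add at most $2m$ in expectation. Further selections occur only on $F$, and add at most $Q$ in conditional expectation. The expected objective is therefore at most
$$\frac{pN}{e}\big(1-\Pr(F)\big)+(H+1)m+\frac{N+1}{k+1}+p\big(1+2m+Q\Pr(F\mid\Theta=1)\big).$$
By (A7) and the bound on $\Pr(F)$, the two terms involving $F$ sum to at most $pN(1/e+o(1))$. The remaining terms are $pN\cdot o(1)$, because $m=N/k^2$ and $p=1/\sqrt k$. ∎

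### A2.4 Step 4: Completing the Reduction

**Part (a).** Suppose a polynomial-time policy guarantees $(1/(e+1)+\varepsilon)\,\mathsf{OPT}$. Note that $(1+1/e)/(e+1)=1/e$. Choose $k$ large enough in terms of $\varepsilon$. By Lemmas A4 and A5, in the Yes case this policy earns at least $\varepsilon pN/2$ more than every blind policy.

Stopping the policy just before it would complete a cover gives a blind policy. The two differ only when a cover is completed, and $0\le f\le5HN$. So in the Yes case, the policy completes a cover with probability at least $\varepsilon p/(10H)$, a positive constant.

In the No case, a feasible set contains at most $k^2K=CK$ set items and cannot be complete.

The realization consists of polynomially many uniform and Bernoulli draws. It can be sampled from fair bits in polynomial time, up to negligible error. We simulate the policy, and accept if it selects a complete feasible set. Constantly many repetitions give an RP algorithm for the gap problem, so $\mathrm{NP}=\mathrm{RP}$.

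**Part (b).** Delete $b$ and set $p=1$. Lemma A3 is unaffected. In the Yes case, following the pointers earns at least $N(1-o(1))$. By (A7), a blind policy earns at most
$$(H+1)m+1+Q=N(1/e+o(1)).$$
Moreover, $v\le(H+1)m=N\cdot o(1)$. The Yes instances are thus $\delta$-large once $k$ is large, and the argument of part (a) applies.

Finally, replace the budget by the partition matroid that allows at most $K$ set items and any number of pool items. The same two bounds hold, and no feasible set is complete in the No case. The argument applies once more. ∎
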